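# SUPERLINEAR CONVERGENCE OF THE DAMPED BFGS METHOD AT SEMI-STABLE SOLUTIONS OF CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the BFGS update with Powell's damping on convex problems whose Hessian may be singular at the solution. We first show that, whatever the steps, the Dennis–Moré condition holds in geometric mean if the secant pairs come from a convergent sequence of positive semidefinite matrices. We then minimize $f+h$, where $h$ is closed and convex, and $f$ is convex, has a Lipschitz gradient and is $C^2$ near the solution. If the solution is semi-stable, the method with a Wolfe type line search converges R-superlinearly from any feasible point and any positive definite matrix. If the Hessian is Lipschitz, $k$ iterations multiply the error in the cost by at most $(CN/k)^{k/2}$, once $k$ exceeds $N$ times a squared logarithmic factor; here $N$ is the sum of the dimension, a condition number and a measure of the initial matrix. In the same setting the DFP method may converge only linearly. The last part treats convex $C^2$ programs by successive quadratic programming, with bounded variables, a sufficiently large penalty parameter and a second-order correction. Convergence is global and R-superlinear if the multiplier is unique and the weak second-order sufficient condition holds. Neither strict complementarity nor any bound on the matrices is assumed.

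**Running head:** BFGS at semi-stable solutions

**Key words:** Quasi-Newton methods, semi-stability, singular Hessian, convex programming, superlinear convergence.

**AMS subject classification:** Primary 90C53, secondary 90C25, 90C55, 65K05.

## 1. Introduction.

The subject of this paper is the speed of the BFGS method when the Hessian that it approximates is singular. This is common for constrained or nonsmooth problems, because the constraints, or the nonsmooth term, may supply the growth that the smooth part lacks. Regularized least squares with more unknowns than data is a familiar example.

For Newton's method the question is well understood. Bonnans [2] showed that fast convergence follows from semi-stability, an estimate of the distance to the solution by the residual. At a local solution of a nonlinear program, semi-stability holds if the multiplier is unique and the weak second-order sufficient condition is satisfied. For later developments see Mohammadi, Mordukhovich and Sarabi [11] and Lee and Wright [9]. The paper [2] also covers least change updates in a fixed norm, such as those of Broyden and PSB, started near the solution with an accurate matrix. It does not cover BFGS.

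The usual analysis of BFGS works in the metric of the Hessian, which must therefore be positive definite. This is so in the local theory of Broyden, Dennis and Moré [3] and in the superlinear convergence theorems of Powell [12] and Byrd and Nocedal [4]. It is also so for the explicit rates of Rodomanov and Nesterov [16] and of Jin, Jiang and Mokhtari [8]. For composite problems the condition of Dennis and Moré [5] is usually a hypothesis, as in Lee, Sun and Saunders [10] and Sarabi [17]. Wang, Fadili and Ochs [19] obtain rates for a different, regularized SR1, update. For nonlinear programs Powell [13, 14] introduced the damped formula and proved R-superlinear convergence, even with an indefinite Hessian. He assumed that the iterates converge with unit steps, and that linear independence and strict complementarity hold. The problem then has a positive definite reduced Hessian on a fixed subspace. Under semi-stability alone no such reduction is available.

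We prove that for convex problems semi-stability is sufficient. Section 2 is about the update alone: the geometric mean of the Dennis–Moré quotients tends to zero, with no condition on the steps or on ranks. This is false without damping. Sections 3 and 4 deal with the sum of a smooth convex function and an arbitrary closed convex function, and give global R-superlinear convergence with an explicit rate. We also give an example in three variables where DFP converges only linearly from arbitrarily accurate initial data. Section 5 obtains global and R-superlinear convergence of a successive quadratic programming method on convex programs, under the regularity hypotheses used in [2] for Newton's method.

The main idea is to measure the matrices against $H+\varepsilon I$, where $H$ is the Hessian at the solution. The resulting potential can increase appreciably only along directions in which both $H$ and the current matrix are nearly flat. Damping bounds that increase by a constant, while semi-stability turns the same step into a very large reduction of the error. We use the potential of [4] and, for the explicit rate, the S-divergence (see Sra [18]). The averaging of trace and determinant estimates goes back to [12, 14], and the comparison of consecutive steps in a variable metric is inspired by [16].

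All our rates are R-rates. We do not claim Q-superlinear convergence, and convexity is used throughout.

## 2. A Dennis–Moré condition for semidefinite Hessians.

Matrices denoted by $A,G,H,M$ are symmetric of order $n$. For $A\succ0$ we put $\|v\|_A^2:=\langle v,Av\rangle$. Let $M\succ0$, $s\ne0$ and $\langle s,y\rangle\ge0$. Define
$$r:=\frac{\langle s,y\rangle}{\|s\|_M^2},\qquad t:=\begin{cases}1&\text{if } r\ge1/5,\\ \dfrac{4}{5(1-r)}&\text{otherwise,}\end{cases}\qquad \tilde y:=ty+(1-t)Ms .$$
The damped BFGS update of Powell [13] is
$$M_+:=M-\frac{Mss^*M}{\|s\|_M^2}+\frac{\tilde y\tilde y^*}{\langle s,\tilde y\rangle}. \tag{2.1}$$
We have $4/5\le t\le1$ and $M_+\succ0$. The classical determinant formula reads
$$\frac{\det M_+}{\det M}=\frac{\langle s,\tilde y\rangle}{\|s\|_M^2}=1-t+tr=\max(r,1/5). \tag{2.2}$$

We say that $A\succ0$ *dominates* the pair $(s,y)$ if $\|y\|_{A^{-1}}^2\le\langle s,y\rangle$. This holds if $y=Gs$ with $0\preceq G\preceq A$. It also holds with $A=LI$ if $y$ is the variation along $s$ of the gradient of a convex function on $\mathbb R^n$ whose gradient is $L$-Lipschitz.

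For a dominated pair let $u:=y/\sqrt{\langle s,y\rangle}$, with $u:=0$ if $y=0$. Then $\|u\|_{A^{-1}}\le1$. By the Cauchy–Schwarz inequality,
$$\langle\tilde y,v\rangle^2\le\langle s,\tilde y\rangle\big(t\langle u,v\rangle^2+(1-t)\langle Ms,v\rangle^2/\|s\|_M^2\big)\quad\text{for all } v,$$
so that
$$M_+\preceq M+t\Big(uu^*-\frac{Mss^*M}{\|s\|_M^2}\Big). \tag{2.3}$$
We will use the quotients
$$\beta:=\frac{\|s\|_M^2}{\|s\|_A^2},\qquad q:=\frac{\|Ms\|_{A^{-1}}^2}{\|s\|_M^2},\qquad \rho:=\frac{\langle s,y\rangle}{\|s\|_A^2}=r\beta ,$$
which satisfy $\beta\le q$ and $0\le\rho\le1$. The potential of Byrd and Nocedal [4] is
$$\psi_A(M):=\operatorname{tr}(A^{-1}M)-\log\det(A^{-1}M)-n\ \ge0 .$$

**LEMMA 2.1.** *If $A$ dominates $(s,y)$, then*
$$\psi_A(M_+)-\psi_A(M)\le t(1-q)-\log\max(r,1/5)\le3 .$$

*Proof.* Use (2.3) for the trace and (2.2) for the determinant. □

From now on $M^{k+1}$ is obtained from $M^k$ and $(s^k,y^k)$ by (2.1), with $M^0\succ0$.

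**COROLLARY 2.1.** *Assume that $LI$ dominates all the pairs. Put $\psi_0:=\psi_{LI}(M^0)$ and $p_k:=\|M^ks^k\|^2/(L\|s^k\|_{M^k}^2)$. Then*
$$\psi_{LI}(M^k)+\sum_{j<k}\Big(\tfrac45p_j+\log\max(5r_j,1)\Big)\le\psi_0+3k. \tag{2.4}$$
*Call $j$ balanced if $p_j\le10$ and $r_j\le600$. If $k\ge\psi_0$, at least half of the indices $j<k$ are balanced.*

*Proof.* Summing Lemma 2.1 gives (2.4). If $k\ge\psi_0$, at least half of the nonnegative terms of the sum are at most $8$, and $e^8<3000$. □

**THEOREM 2.1.** *Let $s^k\ne0$ be arbitrary and $y^k=G^ks^k$, where $G^k\succeq0$ and $G^k\to H$. Put*
$$\theta_k:=\|(M^k-H)s^k\|/\|s^k\| .$$
*Then, for every nonnegative sequence $\eta_k\to0$,*
$$\Big(\prod_{j<k}(\theta_j+\eta_j)\Big)^{1/k}\to0 .$$

*Proof.* Fix $T\ge5$, and put $\varepsilon:=e^{-26T}$ and $A:=H+\varepsilon I$. In this proof $C$ denotes constants depending only on $\|H\|$. Consider an index so large that $\|G-H\|\le\varepsilon$ and $\eta\le\varepsilon$; we omit it from the notation. Then $A$ dominates $(s,y)$. Define
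$$b:=\frac{\|s\|_A^2}{\|s\|^2},\qquad \xi:=\frac{\|(M-A)s\|_{A^{-1}}^2}{\|s\|_A^2}=\beta(q-\beta)+(\beta-1)^2 .$$
We have
$$b\le C,\qquad \xi\le q^2+1,\qquad 1-\rho\le2\varepsilon/b,\qquad(\theta+\eta)^2\le C(b\xi+\varepsilon).$$
With $D:=\psi_A(M_+)-\psi_A(M)$, we claim that
$$2\log(\theta+\eta)+8TD\le C-\log T. \tag{2.5}$$

a) Let $q\ge4$. Lemma 2.1 gives $D\le-\frac45(q-1)+\log5\le-q/8$. The left-hand side of (2.5) is at most $C+\log(q^2+2)-Tq\le C-4(T-1)$.

b) Let $q<4$ and $b\le2T\varepsilon$. Then $(\theta+\eta)^2\le CT\varepsilon$ and $D\le3$. The left-hand side is at most $C+\log T-2T$.

c) Let $q<4$ and $b>2T\varepsilon$. Then $\rho\ge1-1/T\ge4/5$, so $r>1/5$ and $t=1$. Since $\beta-1-\log\beta\ge(\beta-1)^2/8$ on $(0,4]$,
$$D\le-(q-\beta)-(\beta-1-\log\beta)-\log\rho\le-\xi/8+2/T .$$
The left-hand side is at most $C+\log(\xi+1/T)-T\xi\le C-\log T$.

This proves (2.5). We sum it and use $\psi_A\ge0$ to get
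$$\limsup_k\frac2k\sum_{j<k}\log(\theta_j+\eta_j)\le C-\log T .$$
As $T$ is arbitrary, the result follows. □

**REMARK 2.1.** Theorem 2.1 is false for the undamped formula ($t\equiv1$), even when all $\langle s^k,y^k\rangle$ are positive. That formula is defined and continuous at a matrix $M\succeq0$ with kernel $\mathbb Rv$, provided $s\notin\mathbb Rv$ and $\langle s,y\rangle>0$. The new kernel is the line of $\operatorname{span}(v,s)$ orthogonal to $y$.

Let $H=\operatorname{diag}(1,1,0)$. From any $M\succ0$, take the step $s=(0,0,1)$ with $G=\operatorname{diag}(1,1,\tau)$. As $\tau\searrow0$ the result tends to a matrix with kernel vector $(0,0,1)$; we follow this limit matrix. The step $(\varepsilon,0,1)$ with $G=\operatorname{diag}(1,1,\varepsilon)$ moves the kernel vector to $(1,0,-1)$. The step $(1,1,-2)$ with $G=H$ moves it to $(1,-1,0)$. From then on take $G=H$, and $s$ in the plane $x_3=0$ at an angle $\pi/4$ from the current kernel vector $v$. The kernel stays in this plane and
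$$\theta\ge|\langle v,Hs\rangle|/(\|v\|\|s\|)=1/\sqrt2 .$$
For small $\tau>0$ the same steps give $\theta\ge1/2$ as many times as we wish. Now chain such blocks, with $\varepsilon,\tau\to0$ and rapidly increasing lengths. For $\eta_j=1/(j+1)$, the upper limit of the geometric mean is at least $1/2$.

## 3. Global and superlinear convergence for convex variational inequalities.

Let $f:\mathbb R^n\to\mathbb R$ be convex with an $L$-Lipschitz gradient, $L>0$. Let $h$ be proper, closed and convex, and $F:=f+h$. The minimizers of $F$ are the solutions of
$$\nabla f(x)+\partial h(x)\ni0. \tag{3.1}$$
When $h$ is the indicator function of a closed convex set, this is the variational inequality of [2] for the mapping $\nabla f$.

**DEFINITION 3.1** (Bonnans [2]). *A solution $\bar z$ of an inclusion $S(z)\ni0$ is semi-stable if there are $c_1,c_2>0$ such that $\delta\in S(z)$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|\delta\|$.*

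Fix $\gamma_1\in(0,1/2)$ and $\gamma_2\in(0,1-\gamma_1)$.

**Algorithm 1.**

0) Choose $x^0\in\operatorname{dom}h$ and $M^0\succ0$; $k\leftarrow0$.

1) Compute the minimizer $d^k$ of $\langle\nabla f(x^k),d\rangle+\frac12\|d\|_{M^k}^2+h(x^k+d)$. Stop if $d^k=0$. Put
$$\Delta_k:=h(x^k)-h(x^k+d^k)-\langle\nabla f(x^k),d^k\rangle .$$

2) Take $\alpha_k=1$ if this value satisfies
$$F(x^k+\alpha d^k)\le F(x^k)-\gamma_1\alpha\Delta_k. \tag{3.2}$$
Otherwise take any $\alpha_k\in(0,1)$ satisfying (3.2) and
$$\langle\nabla f(x^k+\alpha d^k)-\nabla f(x^k),d^k\rangle\ge\gamma_2\Delta_k. \tag{3.3}$$

3) Put $s^k:=\alpha_kd^k$, $x^{k+1}:=x^k+s^k$ and $y^k:=\nabla f(x^{k+1})-\nabla f(x^k)$. Update $M^k$ by (2.1), set $k\leftarrow k+1$ and go to 1).

For $h=0$, (3.2) and (3.3) are the Wolfe conditions. Let us check that step 2 can be carried out. Omitting $k$, we have
$$-\nabla f(x)-Md\in\partial h(x+d). \tag{3.4}$$
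With the convexity of $f$ this gives
$$F(x')\ge F(x)-\Delta+\|d\|_M^2-\langle Md,x'-x\rangle\quad\text{for all }x'. \tag{3.5}$$
In particular $\Delta\ge\|d\|_M^2>0$. Moreover $F$ is continuous on $[x,x+d]$, and for $\alpha\in[0,1]$,
$$F(x+\alpha d)\le F(x)-\alpha\Delta+\alpha\langle\nabla f(x+\alpha d)-\nabla f(x),d\rangle .$$
So (3.2) holds strictly for small $\alpha>0$. If it fails at $\alpha=1$, then (3.3) holds strictly at the first positive $\alpha$ where (3.2) is an equality. There is thus an interval of acceptable steps.

The algorithm stops exactly when $x^k$ solves (3.1). We consider runs that do not stop; the bounds below apply equally to a finite run.

A solution $\bar x$ of (3.1) is semi-stable if and only if $F$ grows at least quadratically near $\bar x$ (Aragón Artacho and Geoffroy [1]). By convexity the growth extends to every level set. Writing $\bar F:=F(\bar x)$ and $a_k:=F(x^k)-\bar F$, we may therefore fix $\mu\in(0,L]$ such that
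$$F(x)-\bar F\ge\tfrac\mu2\|x-\bar x\|^2\quad\text{whenever }F(x)-\bar F\le2a_0. \tag{3.6}$$
We put
$$\kappa:=L/\mu,\qquad R_k:=2\sqrt{a_k/\mu},\qquad \psi_0:=\psi_{LI}(M^0),$$
and $H:=\nabla^2f(\bar x)$ when it exists. Note that $\psi_0=0$ if $M^0=LI$. In this section and the next, $C$ denotes positive constants that depend only on $\gamma_1$ and $\gamma_2$.

**THEOREM 3.1.** *Let $\bar x$ be a semi-stable solution of (3.1), and let $\{x^k\}$ be computed by Algorithm 1.*

*(i) For $k\ge\psi_0$ we have $a_k\le a_0\exp(-k/(C\kappa))$.*

*(ii) If $f$ is $C^2$ near $\bar x$, the convergence is R-superlinear: $a_k^{1/k}\to0$ and $\|x^k-\bar x\|^{1/k}\to0$.*

*(iii) Assume that $f$ is $C^2$ and that $\|\nabla^2f(x)-H\|\le L_2\|x-\bar x\|$ for $\|x-\bar x\|\le R_0$. Put $N:=n+\kappa+\psi_0$. Then*
$$a_k\le a_0\Big(\frac{CN}{k}\Big)^{k/2}\quad\text{for all }k\ge CN\log^2\Big(2\kappa+\frac{L_2R_0}{L}\Big). \tag{3.7}$$

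*(iv) If $f$ is quadratic, (3.7) holds with $L_2=0$ and $N:=n+\psi_0$.*

The last three assertions come from the following estimate, which is proved in section 4.

**PROPOSITION 3.1.** *Under the hypotheses of Theorem 3.1, there is a constant $C_0$, depending only on $\gamma_1$, with the following property. Let $T\ge C_0\log(2\kappa)$ and $\varepsilon:=Le^{-32T}$. Assume that $f$ is $C^2$ around the closed ball of center $\bar x$ and radius $R_{k_0}$, and that $\|\nabla^2f-H\|\le\varepsilon$ on this ball. Then for all $k$*
$$\log(a_k/a_0)\le-k\log T+C\big(k+T(nT+k_0+\psi_0)\big). \tag{3.8}$$

*Proof of Theorem 3.1.* (i) Corollary 2.1 applies, and $\|M^jd^j\|^2\le Lp_j\Delta_j$. From (3.5) with $x'=\bar x$, and (3.6),
$$a_j\le\Delta_j+\sqrt{2\kappa p_j\Delta_ja_j}\le\Delta_j+\kappa p_j\Delta_j+a_j/2 .$$
If $j$ is balanced this gives $a_j\le22\kappa\Delta_j$. Either $\alpha_j=1$, or (3.3) and $\Delta_j\ge\|d^j\|_{M^j}^2$ give $\alpha_jr_j\ge\gamma_2$. Hence $\alpha_j\ge\gamma_2/600$ at a balanced index, and (3.2) yields $a_{j+1}\le(1-1/(C\kappa))a_j$. At the other indices $a_{j+1}\le a_j$. Corollary 2.1 gives the conclusion.

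(ii) By (i), a suitable $k_0$ exists for every large $T$. So (3.8) implies $\limsup k^{-1}\log a_k\le C-\log T$. Let $T\to\infty$ and use (3.6).

(iii) Take $T:=\sqrt{k/N}$. For $k$ as in (3.7) we have $T\ge C_0\log(2\kappa)$ and $T\ge\log(1+L_2R_0/L)$. By (i), $L_2R_{k_0}\le Le^{-32T}$ for some $k_0\le\psi_0+C\kappa T$. Then $T(nT+k_0+\psi_0)\le CNT^2=Ck$, and (3.8) gives $a_k\le a_0(C/T)^k$.

(iv) Argue as in (iii), with $k_0=0$. □

**REMARK 3.1.** Let $f$ be quadratic and $h$ polyhedral. Then $(\partial F)^{-1}$ is a polyhedral multifunction, hence locally upper Lipschitz (Robinson [15]), and a unique solution is automatically semi-stable. So (iv) applies to every convex quadratic program, and every $\ell_1$-regularized least squares problem, that has a unique solution. The number $\kappa$ may be very large for such problems, but it enters only through $\log^2(2\kappa)$.

When the Hessian is positive definite, the DFP update
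$$M_+=\Big(I-\frac{ys^*}{\langle s,y\rangle}\Big)M\Big(I-\frac{sy^*}{\langle s,y\rangle}\Big)+\frac{yy^*}{\langle s,y\rangle}$$
has the same local theory as BFGS [3]. Under semi-stability alone the two methods differ.

**PROPOSITION 3.2.** *Let $f(x)=\frac12(x_1^2+x_2^2)$ and $h(x)=\frac12x_3^2$ on $\mathbb R^3$, and let $\tau\in(0,1)$. There are a matrix $M^0\succ0$ with $\|M^0-H\|=\frac{3\tau}{2(1-\tau)}$, and points $x^0\neq0$ arbitrarily close to $\bar x=0$, with the following property. Algorithm 1 with the DFP update, damped or not, takes unit steps and gives $\|x^{k+1}\|=\tau\|x^k\|$ for all $k$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $|\omega|=1$ with $\omega+\omega^{-1}=1+\tau$, and let $c:=\tau/(1-\tau)$. Put
$$w^k:=\sqrt c\,(\omega^k,1/\sqrt2),\qquad M^k:=H+w^k(w^k)^*\succ0,\qquad x^k:=\tau^kw^{k-1}.$$
We check that this is a run of the algorithm; by homogeneity, any nonzero multiple of $\{x^k\}$ then is one too.

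The products $\langle w^k,w^{k-i}\rangle$ for $i=0,1,2$ are $3c/2$, $c(1+\tau/2)$ and $c\tau(1+\tau/2)$. For $s^k=\tau^k(\tau w^k-w^{k-1})$ and $y^k=Hs^k$ we find
$$\langle w^k,s^k\rangle=-\tau^{k+1},\quad\langle w^{k+1},s^k\rangle=0,\quad y^k=\tau^k(w^{k+1}-w^k),\quad\langle s^k,y^k\rangle=\tau^{2k+1}.$$
Hence
$$\nabla f(x^k)+M^ks^k+\nabla h(x^{k+1})=x^{k+1}+\langle w^k,s^k\rangle w^k=0,$$
that is, $d^k=s^k$. As $M^k\succeq H$, the unit step decreases $F$ by at least $\Delta_k/2$ and is accepted. As $r_k=1/(1+\tau)$, damping is inactive. Finally the DFP update of $H+ww^*$ is $H+w_+w_+^*$, with $w_+=w-\langle w,s\rangle y/\langle s,y\rangle$. For $w=w^k$ this vector is $w^{k+1}$. □

## 4. Proof of the basic estimate.

For $A=H+\varepsilon I$ the potential $\psi_A$ may be of order $1/\varepsilon$, which is too large for (3.8). We use instead
$$\Phi_A(M):=2\log\det\frac{A+M}2-\log\det A-\log\det M ,$$
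which is twice the S-divergence [18]. It is the sum of $\log\frac{(1+\lambda)^2}{4\lambda}$ over the eigenvalues $\lambda$ of $A^{-1}M$. So it is nonnegative, and only logarithmic in both large and small eigenvalues. Define
$$\sigma:=\|s\|_{A+M}^2,\qquad\nu:=\|(M-A)s\|_{(A+M)^{-1}}/\sqrt\sigma .$$

**LEMMA 4.1.** *Let $A$ dominate $(s,y)$. Then*
$$\nu<1,\qquad|\beta-1|\le\nu(\beta+1),\qquad A+M_+\succeq\tfrac14(1-\nu^2)(A+M). \tag{4.1}$$
*The difference $D:=\Phi_A(M_+)-\Phi_A(M)$ satisfies:*

*(i) $D\le3$ in all cases;*

*(ii) $D\le-\nu^2-\log\rho$ if $t=1$;*

*(iii) $D\le-1/10$ if $t<1$ and either $\rho\ge0.99$ or $\beta\ge100$.*

*Proof.* By a change of variables and a scaling we may take $A=I$ and $\|s\|=1$. Put $b:=Ms$, $W:=(I+M)^{-1}$ and $\omega:=\langle s,(I-W)s\rangle/\beta>0$. Since $WM=I-W$,
$$\langle s,Ws\rangle=1-\omega\beta,\qquad\langle s,Wb\rangle=\omega\beta,\qquad\langle b,Wb\rangle=(1-\omega)\beta .$$
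Expanding $\|b-s\|_W^2=\nu^2(1+\beta)$ gives
$$4\omega\beta=(1-\nu^2)(1+\beta).$$
Hence $\nu<1$ and $\omega\ge(1-\nu^2)/4$. By the Cauchy–Schwarz inequality, $|\beta-1|=|\langle s,b-s\rangle|\le\nu(1+\beta)$, and
$$I+M_+\succeq I+M-bb^*/\beta\succeq\omega(I+M).$$
This proves (4.1). It follows that $1-\nu^2\le4\beta/(1+\beta)^2$, and therefore
$$\omega\le\frac1{1+\beta},\qquad4\omega^2\beta\le1-\nu^2. \tag{4.2}$$

Let $u$ be as in (2.3), and put $\xi:=\langle u,Wu\rangle\in[0,1]$ and $\chi:=1-t+t\omega$. We have
$$\langle u,Wb\rangle^2=\langle u,(I-W)s\rangle^2\le(1-\xi)\omega\beta .$$
By (2.3) and the formula for the determinant of a rank two correction,
$$\frac{\det(I+M_+)}{\det(I+M)}\le(1+t\xi)\chi+\frac{t^2\langle u,Wb\rangle^2}{\beta}\le(1+\xi)\chi+(1-\xi)\chi=2\chi .$$
With (2.2) we obtain
$$e^D\le\frac{4\chi^2}{\max(\rho/\beta,1/5)} .$$
As $\chi\le1$ and $\log20<3$, (i) follows. If $t=1$ then $\chi=\omega$, and (4.2) gives $e^D\le(1-\nu^2)/\rho$, which proves (ii). If $t<1$, then $1-t+t\rho/\beta=1/5$ and $\chi\le1-t+t/\beta$. In both cases of (iii) this gives $\chi\le0.21$, so that $e^D\le0.882<e^{-1/10}$. □

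*Proof of Proposition 3.1.* The estimate is trivial for $k\le k_0$, so let $k>k_0$. Put
$$A:=H+\varepsilon I,\qquad\nu_*:=\frac{1-2\gamma_1}{3-2\gamma_1}<\frac13,\qquad Q:=\frac{\kappa T}{\gamma_1},\qquad\zeta:=3232\,\kappa Te^{-32T}.$$
We take $C_0$ so large that
$$T\ge100,\qquad\log(QT)\le\nu_*^2T,\qquad\log(4\kappa\zeta QT)\le-30T. \tag{4.3}$$
In particular $\zeta\le1$.

For $j\ge k_0$, let $B_j$ be the closed ball of center $\bar x$ and radius $R_j$. By (3.6), $x^j$ and $x^{j+1}$ lie in its interior. On this ball $0\preceq\nabla^2f\preceq A$ and $A-\nabla^2f\preceq2\varepsilon I$. So $A$ dominates $(s^j,y^j)$, and
$$1-\rho_j\le2\varepsilon\|s^j\|^2/\|s^j\|_A^2 .$$
We write $\Phi_j:=\Phi_A(M^j)$.

a) *Three kinds of indices.* We call $j\ge k_0$

- *flat* if $\sigma_j\le202\,T\varepsilon\|s^j\|^2$;
- *regular* if it is not flat and $\nu_j\le\nu_*$;
- *irregular* otherwise.

These properties, like $\beta_j$ and $p_j$, are unchanged if $s^j$ is replaced by $d^j$.

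Let $j$ be not flat. If $\beta_j\ge100$, then $t_j<1$. If $\beta_j<100$, then $\|s^j\|_A^2>2T\varepsilon\|s^j\|^2$, so $\rho_j\ge1-1/T$. Lemma 4.1 therefore gives
$$10T(\Phi_{j+1}-\Phi_j)\le\begin{cases}30T&\text{if $j$ is flat,}\\ 20-T\nu_j^2&\text{otherwise.}\end{cases} \tag{4.4}$$
If $j$ is regular, then by (4.1)
$$\frac1{2(1-\gamma_1)}\le\beta_j\le2,\qquad\rho_j\ge1-\frac1T,\qquad\sigma_j\le3\|s^j\|_{M^j}^2. \tag{4.5}$$

b) *The full step at a flat or regular index.* We omit $j$ from $x$, $d$, $M$ and $\Delta$. Let $\tau$ be the largest number in $[0,1]$ with $x+\tau d\in B_j$. Then
$$F(x+\tau d)\le F(x)-\tau\Delta+\tfrac12\|\tau d\|_A^2. \tag{4.6}$$
If $j$ is regular, the last term is at most $\tau\Delta/(2\beta_j)\le(1-\gamma_1)\tau\Delta$. If $j$ is flat, $\|\tau d\|\le2R_j$ gives
$$\|\tau d\|_{A+M}^2\le\zeta a_j. \tag{4.7}$$
In both cases $F(x+\tau d)-\bar F<2a_j$. By (3.6) the point $x+\tau d$ is interior to $B_j$, so $\tau=1$.

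By (3.4), the vector $v:=\nabla f(x+d)-\nabla f(x)-Md$ belongs to $\partial F(x+d)$. It satisfies
$$\|v\|\le\sqrt L\,\|d\|_A+\sqrt{Lp_j}\,\|d\|_M .$$
Convexity and (3.6) now give
$$F(x+d)-\bar F\le2\|v\|^2/\mu\le2\kappa(1+p_j)\|d\|_{A+M}^2. \tag{4.8}$$

At a regular index, (4.6) shows that $\alpha_j=1$. By (4.8), (4.5) and (3.2),
$$a_{j+1}\le2\kappa(1+p_j)\sigma_j,\qquad\sigma_j\le3\Delta_j\le3a_j/\gamma_1. \tag{4.9}$$
At a flat index we claim that
$$a_{j+1}\le4\kappa\zeta(1+p_j)a_j. \tag{4.10}$$
This is clear if the factor of $a_j$ is at least $1$. Otherwise (4.7) and (4.8) give $F(x)-F(x+d)\ge a_j/2$. Then by (4.6) and (4.7)
$$\Delta\le F(x)-F(x+d)+\zeta a_j/2\le2\big(F(x)-F(x+d)\big).$$
So the unit step is accepted, and (4.10) follows from (4.7) and (4.8).

c) *Consecutive regular indices.* Let $j$ and $j+1$ be regular, and put $v:=y^j-M^js^j$. Both steps are full, so (3.4) and the monotonicity of $\partial h$ give
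$$\|s^{j+1}\|_{M^{j+1}}^2\le-\langle v,s^{j+1}\rangle .$$
Since $A$ dominates the pair, $\|y^j-As^j\|_{A^{-1}}^2\le(1-\rho_j)\|s^j\|_A^2\le\sigma_j/T$. Hence
$$\|v\|_{(A+M^j)^{-1}}\le(\nu_j+T^{-1/2})\sqrt{\sigma_j}.$$
By (4.1) we also have $\|s^{j+1}\|_{A+M^j}^2\le\frac92\sigma_{j+1}$. Combining these inequalities with (4.5), we obtain
$$\sigma_{j+1}\le\pi_j\sigma_j,\qquad\text{where }\pi_j:=81(\nu_j^2+1/T).$$
Suppose now that $i,\dots,j$ are all regular. Using (4.9) at both ends, and $Q\pi_j\ge6\kappa/\gamma_1$, we get
$$a_{j+1}\le Q(1+p_j)\,\pi_i\cdots\pi_j\,a_i. \tag{4.11}$$

d) *Summation.* Apply (4.11) to each maximal run of regular indices in $\{k_0,\dots,k-1\}$. Apply (4.10) at the flat indices and $a_{j+1}\le a_j$ at the irregular ones. Every run, except perhaps the last, is followed by an index that is not regular, and we charge its factor $Q$ to that index. Thus
$$\log\frac{a_k}{a_{k_0}}\le\log Q+\sum_{j=k_0}^{k-1}(p_j+\ell_j),$$
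where $\ell_j$ is $\log\pi_j$ if $j$ is regular, $\log(4\kappa\zeta Q)$ if $j$ is flat, and $\log Q$ if $j$ is irregular. In all three cases
$$\ell_j+10T(\Phi_{j+1}-\Phi_j)\le25-\log T .$$
For a regular index this follows from (4.4) and $\log(1+T\nu_j^2)\le T\nu_j^2$. For the others it follows from (4.3) and (4.4). Since $\Phi_k\ge0$ and $\log Q\le T$,
$$\log\frac{a_k}{a_{k_0}}\le T+\sum_{j<k}p_j+10T\Phi_{k_0}+(k-k_0)(25-\log T). \tag{4.12}$$

By (2.4), $\sum_{j<k}p_j\le\frac54(\psi_0+3k)$. From $\varepsilon I\preceq A\preceq2LI$ we get, for every $M\succ0$,
$$\Phi_A(M)\le2\log\det\Big(I+\frac M{2L}\Big)-\log\det\frac ML+32nT\le\psi_{LI}(M)+33nT .$$
So (2.4) gives $\Phi_{k_0}\le\psi_0+3k_0+33nT$. Substituting these two bounds in (4.12) proves (3.8). □

**REMARK 4.1.** The exponent $k/2$ in (3.7) is half of the one known for smooth strongly convex problems [8, 16]. The loss comes from the flat indices. If $H\succ0$ in Theorem 3.1(iii), the choice $\varepsilon=\lambda_{\min}(H)/(300T)$ excludes them, and $k_0$ and $\Phi_{k_0}$ are $O(\log T)$. Then (4.12) with $T=k/\log k$ gives $a_k\le(C'\log k/k)^k$ for large $k$, where $C'$ depends on the data. We do not know whether $k/2$ is optimal for singular $H$.

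## 5. Application to nonlinear programming.

We now let the constraints be linearized, so that $M^k$ approximates the Hessian of a Lagrangian. Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $X\subset\mathbb R^n$ and $\Lambda\subset\mathbb R^m$ be nonempty, compact and convex. We assume that
$$\mathcal L(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$$
is convex in $x$ for each $\lambda\in\Lambda$. Put
$$h(u):=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle,\qquad F:=f+h\circ g .$$
The problem is to minimize $F$ on $X$. With $z=(x,\lambda)$ and $N$ the normal cone to $X\times\Lambda$, the saddle points of $\mathcal L$ are the solutions of the monotone variational inequality
$$\varphi(z)+N(z)\ni0,\qquad\varphi(z):=(\nabla_x\mathcal L(x,\lambda),-g(x)). \tag{5.1}$$

The next algorithm is of the type of Han [7] and Powell [13], with the penalized subproblem of Fletcher [6]. Its third step is a variant of the second-order correction of [6], and serves to avoid the Maratos effect.

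**Algorithm 2.**

0) Choose $x^0\in X$ and $M^0\succ0$; $k\leftarrow0$.

1) Compute the solution $d^k$ of
$$\min_d\ \langle\nabla f(x^k),d\rangle+\tfrac12\|d\|_{M^k}^2+h(g(x^k)+g'(x^k)d);\quad x^k+d\in X,$$
and an associated multiplier $\lambda^{k+1}\in\Lambda$. Stop if $d^k=0$. Put
$$\Delta_k:=h(g(x^k))-h(g(x^k)+g'(x^k)d^k)-\langle\nabla f(x^k),d^k\rangle .$$

2) Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (3.2). Update $M^k$ by (2.1) with
$$s^k:=\alpha_kd^k,\qquad y^k:=\nabla_x\mathcal L(x^k+s^k,\lambda^{k+1})-\nabla_x\mathcal L(x^k,\lambda^{k+1}).$$

3) Put $\hat x^k:=x^k+d^k$. Let $w^k$ minimize, subject to $\hat x^k+w\in X$,
$$m_k(w):=f(\hat x^k)+\langle\nabla f(x^k)+M^kd^k,w\rangle+\tfrac12\|w\|^2+h(g(\hat x^k)+g'(x^k)w).$$
Let $x^{k+1}$ be whichever of $x^k+s^k$ and $\hat x^k+w^k$ gives the smaller value of $F$. Set $k\leftarrow k+1$ and go to 1).

Each iteration evaluates first derivatives at no more than two new points.

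**THEOREM 5.1.** *Let $\bar z=(\bar x,\bar\lambda)$ be a semi-stable solution of (5.1). For any $x^0\in X$ and $M^0\succ0$, either Algorithm 2 stops at $\bar z$, or $\lambda^k\to\bar\lambda$ and $\|x^k-\bar x\|^{1/k}\to0$.*

*Proof.* Here $C$ may depend on the problem and on the initial data. Put $H:=\nabla_{xx}^2\mathcal L(\bar z)\succeq0$, $\bar F:=F(\bar x)$, $a_k:=F(x^k)-\bar F$ and $e^k:=x^k-\bar x$. We omit $k$ when possible, and then write $\lambda$ for $\lambda^{k+1}$.

a) *Consequences of semi-stability.* The linearization $\bar\varphi(z):=\varphi(\bar z)+\varphi'(\bar z)(z-\bar z)$ is monotone and differs from $\varphi$ by $o(\|z-\bar z\|)$. So $\bar z$ is also semi-stable for $\bar\varphi+N$. Both solution sets are convex, hence reduced to $\bar z$. As $X\times\Lambda$ is compact and $N$ has a closed graph, the residuals are bounded away from zero outside any neighbourhood of $\bar z$. There is therefore $c>0$ such that, for all $z$,
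$$\delta\in\varphi(z)+N(z)\ \text{ or }\ \delta\in\bar\varphi(z)+N(z)\quad\Longrightarrow\quad\|z-\bar z\|\le c\|\delta\|. \tag{5.2}$$

Given $u\in X$, let $(u',\lambda')$ be a saddle point of $\mathcal L(x,\lambda)+\|x-u\|^2/(2c)$ on $X\times\Lambda$. By (5.2), $\|u'-\bar x\|\le\|u-u'\|$. Hence
$$F(u)\ge F(u')+\frac{\|u-u'\|^2}{2c}\ge\bar F+\frac{\|u-\bar x\|^2}{8c}. \tag{5.3}$$
Since the saddle point is unique, $\bar\lambda$ is the only maximizer on $\Lambda$ of the continuous function $\Theta(\lambda):=\min_X\mathcal L(\cdot,\lambda)$, and $\Theta(\bar\lambda)=\bar F$.

b) *Global convergence.* The optimality conditions of step 1 are
$$\big(-\nabla_x\mathcal L(x,\lambda)-Md,\ g(x)+g'(x)d\big)\in N(\hat x,\lambda). \tag{5.4}$$
If $d=0$ they reduce to (5.1). Assume from now on that the algorithm does not stop. By (5.4) and convexity,
$$\mathcal L(u,\lambda)\ge F(x)-\Delta+\|d\|_M^2-\langle Md,u-x\rangle\quad\text{for all }u\in X. \tag{5.5}$$
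Taking $u=x$ gives $\Delta\ge\|d\|_M^2$. Since $F(x+\alpha d)\le F(x)-\alpha\Delta+C\alpha^2\|d\|^2$, the line search terminates. As $d^k$ and $\Delta_k$ are bounded,
$$a_k-a_{k+1}\ge C^{-1}\min\big(\Delta_k,\Delta_k^2/\|d^k\|^2\big),\qquad\Delta_k^2\le C(a_k-a_{k+1}). \tag{5.6}$$
In particular $\Delta_k\to0$.

We have $y^k=G^ks^k$, where $G^k$ is the mean of $\nabla_{xx}^2\mathcal L(\cdot,\lambda^{k+1})$ on $[x^k,x^k+s^k]$. By compactness $0\preceq G^k\preceq LI$ for some $L>0$. So Corollary 2.1 applies, and $\|M^kd^k\|^2\le Lp_k\Delta_k$. As in the proof of Theorem 3.1(i), (5.5) with $u=\bar x$ and (5.3) give
$$a_k\le C\Delta_k\quad\text{for balanced }k. \tag{5.7}$$
The nonincreasing sequence $a_k$ thus tends to $0$. By (5.3), $x^k\to\bar x$ and $x^k+s^k\to\bar x$.

From (5.5) we also get $\Theta(\lambda^{k+1})\ge\bar F-\Delta_k-C\sqrt{p_k\Delta_k}$. Consequently
$$\lambda^{k+1}\to\bar\lambda\ \text{ and }\ G^k\to H\quad\text{along any subsequence on which }p_k\Delta_k\to0. \tag{5.8}$$

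c) *The error after a full step.* Let $\hat z:=(\hat x,\lambda)$. Adding $\bar\varphi(\hat z)$ to (5.4), we obtain an element of $\bar\varphi(\hat z)+N(\hat z)$ with components
$$(H-M)d+\nabla_x\mathcal L(\bar x,\lambda)+He-\nabla_x\mathcal L(x,\lambda),\qquad g(x)+g'(x)d-g(\bar x)-g'(\bar x)(e+d).$$
Its norm is at most $\|(M-H)d\|+o(\|e\|)+C\|e\|\|\hat z-\bar z\|$. By (5.2) there are positive numbers $\eta_k\to0$ such that, for large $k$,
$$\|\hat z^k-\bar z\|\le C\|(M^k-H)d^k\|+\eta_k\|e^k\|. \tag{5.9}$$

d) *Linear convergence.* Along the balanced indices, $G^k\to H$ by (5.8). At these indices
$$\|Md\|^2\le10L\Delta,\qquad\|Gd\|^2\le Lr\|d\|_M^2\le600L\Delta,\qquad\|e\|^2\le C\Delta ,$$
the last by (5.3) and (5.7). So (5.9) gives $\|d\|\le C\sqrt\Delta+o(\|d\|)$, that is, $\|d\|^2\le C\Delta$. By (5.6) and (5.7), $a_{k+1}\le(1-1/C)a_k$ for all large balanced $k$.

By Corollary 2.1, $a_k$ decreases at least geometrically, and by (5.6) so does $\Delta_k$. Since $p_k=O(k)$ by (2.4), (5.8) applies to the whole sequence. Thus $\lambda^k\to\bar\lambda$, and Theorem 2.1 applies.

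e) *Superlinear convergence.* Put $\tau_k:=\theta_k+\eta_k$, where $\theta_k=\|(M^k-H)d^k\|/\|d^k\|$. We claim that for large $k$
$$a_{k+1}\le C\sqrt{\tau_k}\,a_k. \tag{5.10}$$
As $a_{k+1}\le a_k$, we may assume that $\tau_k$ is below a small fixed number. Then (5.9) and $\|d\|\le\|e\|+\|\hat z-\bar z\|$ give
$$\|\hat z-\bar z\|\le C\tau\|e\|,\qquad\|d\|+\|Md\|\le C\|e\| .$$
Taylor's formula now shows that, whenever $\hat x+w\in X$,
$$|m_k(w)-F(\hat x+w)|\le C\|w\|(\|e\|+\|w\|). \tag{5.11}$$
Comparing $w^k$ with $\bar x-\hat x$, we get
$$m_k(w^k)\le\bar F+C\tau\|e\|^2. \tag{5.12}$$

In the other direction, $h\ge\langle\lambda,\cdot\rangle$ and the first component of (5.4) give $m_k(w^k)\ge\mathcal L(\hat x,\lambda)+\frac12\|w^k\|^2$. The second component gives $\langle\lambda-\bar\lambda,g(x)+g'(x)d\rangle\ge0$, so that
$$\mathcal L(\hat x,\lambda)\ge\mathcal L(\hat x,\bar\lambda)-C\|\lambda-\bar\lambda\|\|d\|^2\ge\bar F-C\tau\|e\|^2 .$$
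With (5.12) we deduce that $\|w^k\|^2\le C\tau\|e\|^2$. Then (5.11) and (5.12) yield
$$F(\hat x+w^k)\le\bar F+C\sqrt\tau\,\|e\|^2 ,$$
and (5.10) follows from (5.3).

Multiplying the inequalities (5.10) and using Theorem 2.1, we obtain $a_k^{1/k}\to0$. We conclude with (5.3). □

Consider finally the convex program
$$\min f(x);\qquad g_i(x)\le0,\ i\in\mathcal I;\qquad g_j(x)=0,\ j\in\mathcal J, \tag{5.13}$$
where $f$ and the $g_i$, $i\in\mathcal I$, are convex and $C^2$, and the $g_j$, $j\in\mathcal J$, are affine. For $\Lambda=[0,P]^{\mathcal I}\times[-P,P]^{\mathcal J}$, the function $F$ is the $\ell_1$ penalty function with parameter $P$. If $X$ is a box, the subproblems of Algorithm 2 are convex quadratic programs.

A direction is critical at $\bar x$ if it satisfies the linearized active constraints and is orthogonal to $\nabla f(\bar x)$. The weak second-order sufficient condition is $\langle d,Hd\rangle>0$ for every nonzero critical direction $d$.

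**THEOREM 5.2.** *Let $\bar x$ be a solution of (5.13) that has a unique multiplier $\bar\lambda$ and satisfies the weak second-order sufficient condition. Let $P>\|\bar\lambda\|_\infty$, and let $X$ be a compact box with $\bar x$ in its interior. Then, from any $x^0\in X$ and any $M^0\succ0$, Algorithm 2 stops at $\bar x$ or converges to it R-superlinearly.*

*Proof.* The point $\bar x$ is a strict local solution, hence by convexity the only solution. So $(\bar x,\bar\lambda)$ is the only solution of the optimality system of (5.13). By [2, Proposition 6.2], an isolated solution of that system whose primal part is a local minimizer is semi-stable if and only if the weak second-order sufficient condition holds. Near $(\bar x,\bar\lambda)$ the optimality system coincides with (5.1). Theorem 5.1 applies. □

**REMARK 5.1.** Uniqueness of the multiplier and the weak second-order condition are the regularity hypotheses under which [2, Theorem 6.1] proves local quadratic convergence of Newton's method. They allow strict complementarity and linear independence to fail, and $H$ to be singular on the span of the critical cone.
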